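\documentclass[fleqn]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\begin{document}
\title{The Price of Nesting in I-Divergence\\ Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The best nonnegative factorizations $V\approx WH$ of
different inner sizes are in general not nested. We ask how much is
lost, in I-divergence, by insisting that they be. If the terms of a
factorization are kept, up to rescaling, when the inner size grows,
then restarting at every power of two matches the optimal error of
inner size $k$ with fewer than $4k$ terms, for all $k$ at once. We prove
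that the constant $4$ cannot be lowered, even if only the column spaces
of the left factors have to be nested, and even if the error may exceed
the optimum by an arbitrary fixed factor. For randomized families the
sharp constant is $e$. The lifted problem of Finesso and Spreij
suggests a second kind of nesting, in which the states of a hidden
variable are split successively. We prove that its price is infinite:
no function of $k$ can take the place of $4k$.
\end{abstract}

\section{Introduction}

Approximate Nonnegative Matrix Factorization (NMF) replaces a
nonnegative matrix $V$ by a product $WH$ of nonnegative matrices of a
prescribed inner size $k$~\cite{ls}. Finesso and Spreij~\cite{fs}
studied the problem under the I-divergence and lifted it to a double
minimization over tensors with three indices. In their section~2 they
point out a drawback of NMF in comparison with the singular value
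decomposition: the optimal factorizations of different inner sizes are
not embedded in one another, so that every $k$ calls for a new
computation.

The lack of nesting has since been documented by simulation
in~\cite{zlm}, and several methods impose a nested structure by design.
They use nested subspaces~\cite{zlm}, products of several nonnegative
factors~\cite{cz}, terms extracted one at a time~\cite{gg}, or
recursive splitting of the data~\cite{kp}. We know of no result that
says how close the best nested family comes to the separate optima. For
clustering problems such results exist. Chrobak, Kenyon, Noga and
Young~\cite{ckny} showed that nested solutions of the $k$-median problem
need exactly $4$ times as many centers in the worst case, or $e$ times
as many with randomization. For hierarchical $k$-center clustering a
constant factor in the error suffices~\cite{dl}.

In this paper we determine the corresponding quantities for NMF. For
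nested factors the constants are again $4$ and $e$. The upper bounds
come from the doubling strategy of~\cite{ckny}, which reuses nothing.
Our contribution is the matching lower bounds, which turn the remark
in~\cite{fs} into a theorem: in the worst case one cannot improve on
starting afresh. They hold although the columns of $W$ are arbitrary
nonnegative vectors, although they may be mixed, and although only the
dimension of their span is charged. For hierarchies the analogy with
clustering breaks down. We show that neither a constant factor in the
error nor any increase of the inner size that depends on $k$ alone is
enough.

Section~\ref{sec:problem} defines nested families and states the
results about them. In section~\ref{sec:cover} we embed a covering
problem in the NMF problem, and in section~\ref{sec:lower} we deduce
the lower bounds. Section~\ref{sec:lift} treats hierarchies in the
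lifted problem. The last section compares our arguments with those used
for related problems.

\section{Preliminaries and problem statement}\label{sec:problem}

For $x,y\geq 0$ let $D(x||y)=x\log(x/y)-x+y$, with $D(0||y)=y$ and
$D(x||0)=\infty$ for $x>0$. For matrices, $D$ is summed over the
entries. From $\log z\leq z-1$ one obtains
\begin{equation}\label{eq:elem}
(\sqrt{x}-\sqrt{y})^2\leq D(x||y)\leq \frac{(x-y)^2}{y},
\qquad D(x||y)\leq y-x\ \mbox{ if } x\leq y.
\end{equation}
A matrix is called {\em positive} if all its entries are. For
$V\in\R_+^{m\times n}$ and $k\geq 1$ put
\[
d_k(V)=\min\{D(V||WH):\ W\in\R_+^{m\times k},\ H\in\R_+^{k\times n}\}.
\]
The minimum is attained~\cite[proposition~2.1]{fs}. It is nonincreasing
in $k$ and vanishes for $k\geq\min\{m,n\}$.

A {\em family} is a sequence $(W_s,H_s)_{s\geq 1}$ of nonnegative
factorizations, the $s$-th of inner size $s$. We call it
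\begin{itemize}
\item {\em strongly nested} if there are nonnegative vectors $w_l$,
$h_l$, $l\geq 1$, such that $W_s$ has the columns $w_1,\dots,w_s$ and
the rows of $H_s$ are nonnegative multiples of
$h_1^\top,\dots,h_s^\top$;
\item {\em weakly nested} if the column space of $W_s$ is contained in
that of $W_{s+1}$ for every $s$.
\end{itemize}
In a strongly nested family the terms $w_lh_l^\top$ are fixed once and
for all, and only their weights are refitted. Two other natural
requirements lie between these extremes: that $W_{s+1}$ arises by
adding a column to $W_s$, and that the cones generated by the columns
increase.

Given a family and a tolerance $C\geq 1$, let
\[
s_C(k)=\min\{s:\ D(V||W_sH_s)\leq C\,d_k(V)\},
\]
with $\min\emptyset=\infty$. This is a nondecreasing function of $k$.
The problem is to find how small $\sup_k s_C(k)/k$ can be made. The
answer is the same for all the notions of nesting above and for all $C$.

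\begin{thm}\label{thm:four}
(i) Every nonnegative matrix has a strongly nested family with
$s_1(k)<4k$ for all $k$.

\noindent (ii) For every $c<4$ and $C\geq 1$ there is a positive matrix
for which every weakly nested family has $s_C(k)>ck$ for some $k$.
\end{thm}

\begin{thm}\label{thm:e}
(i) Every nonnegative matrix has a random strongly nested family with
$\mathbb{E}\,s_1(k)\leq ek$ for all $k$.

\noindent (ii) For every $c<e$ and $C\geq 1$ there is a positive matrix
for which every random weakly nested family has $\mathbb{E}\,s_C(k)>ck$
for some $k$.
\end{thm}
The second parts will be proved in section~\ref{sec:lower}. The first
parts are the doubling argument of~\cite{ckny}.
\medskip\\
{\bf Proof of the first parts.} List the terms of optimal
factorizations of inner sizes $1,2,4,\dots$ one after another. At the
end of each group give weight one to the terms of that group and weight
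zero to the earlier ones. The first group of size at least $k$ has size
$2^j<2k$, and it ends at $s=2^{j+1}-1<4k$.

For the random family use the sizes $\lfloor e^{j+\xi}\rfloor$,
$j\geq 0$, with $\xi$ uniform on $[0,1)$. If $z$ is the first of the
numbers $e^{j+\xi}$ that is at least $k$, then $\log(z/k)$ is uniform on
$[0,1)$, so $\mathbb{E}z=(e-1)k$. The corresponding group has size at
least $k$ and ends at some $s\leq ze/(e-1)$. \hfill$\square$

\begin{remark}
{\em The weights have to be refitted. Let $V$ be the $n\times n$ matrix
with zeros on the diagonal and ones elsewhere, and suppose that the
$W_sH_s$ are the partial sums of a nonnegative series
$\sum_lw_lh_l^\top$ with sum $V$. If the $s$-th error is finite, then
for all $i\neq j$ some $l\leq s$ has $w_l(i)h_l(j)>0$, and hence
$w_l(j)=0$. The rows of $W_s$ thus have distinct supports, and
$s_C(1)\geq\log_2n$. This is the familiar rectangle covering bound for
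this matrix.}
\end{remark}

\section{Embedding of a covering problem}\label{sec:cover}

We construct a matrix with $T$ unrelated good factorizations, of inner
sizes about $u,2u,\dots,Tu$ and of increasing accuracy. To reach the
accuracy of the $t$-th, a family must acquire almost all of the $t$-th
or of a later one. What it has acquired before is of almost no help.
The precise statement is as follows.

\begin{prop}\label{prop:sim}
Let an integer $T\geq 1$, $\eps\in(0,1)$ and $C\geq 1$ be given. There
are a positive matrix $V$, an integer $u\geq 1$ and inner sizes
$k_1<\dots<k_T$, with $k_t\leq(1+\eps)tu$, that have the following
property. For every weakly nested family there are integers
$0=x_0<x_1<\dots<x_m=T$ such that
\begin{equation}\label{eq:sim}
s_C(k_t)\geq(1-\eps)^2\,u\,(x_1+\dots+x_i)
\qquad\mbox{whenever } x_{i-1}<t\leq x_i.
\end{equation}
\end{prop}
The proof is given in subsection~\ref{sub:matrix}, after three lemmas.

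\subsection{Setup}

By~(\ref{eq:elem}), a bounded error in a very large entry costs almost
nothing. We shall use large entries to hide unwanted products. These
entries must themselves be produced by the factorization, and the first
lemma allows us to do so with few terms.

\begin{lem}\label{lem:mask}
Let $G$ be a graph on $n$ vertices with degrees at most $\Delta$, where
$\Delta\geq 1$, and let $r\geq 1$ be an integer. There is a graph
$\Gamma\supset G$, with the same vertices and the same triangles as
$G$, that is the union of at most $n\Delta/r+6r^3\Delta^3$ complete
bipartite graphs.
\end{lem}
{\bf Proof.} Start from $\Gamma=G$, with all edges of $G$ unmarked. In
each round choose $r$ unmarked edges $a_1b_1,\dots,a_rb_r$ of $G$ such
that endpoints of different chosen edges are at distance at least $3$
in the current $\Gamma$. Mark them, and add all edges $a_ib_j$ to
$\Gamma$.

A round creates no triangle. A triangle with exactly one new edge would
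contain an old path of length two between different chosen edges. A
triangle with at least two new edges would lie among the $a_i$ and
$b_j$, and these vertices induce a bipartite graph.

The degrees in $\Gamma$ never exceed $r\Delta$. Hence at most
$6r^2\Delta^2$ vertices are within distance two of the endpoints of a
given edge, and choosing that edge excludes at most $6r^2\Delta^3$
edges of $G$. A round is therefore possible as long as more than
$6r^3\Delta^3$ edges are unmarked. There are at most $n\Delta/r$
rounds, and each edge left at the end is a complete bipartite graph by
itself. \hfill$\square$

\medskip
We now describe the covering problem. There is a finite set of {\em
vertices}, and each vertex $j$ has a {\em level}
$t(j)\in\{1,\dots,T\}$. For each $\tau\in\{1,\dots,T\}$ there are
$\tau u$ labelled sets of vertices, possibly empty, called the {\em
classes of type $\tau$}. They partition the vertices of level at most
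$\tau$. So a vertex of level $t$ belongs to one class of each of the
types $t,\dots,T$. We write
\[
S=T^2u,
\]
which is an upper bound for the number of classes.

\begin{lem}\label{lem:design}
Let $T$, $\eps$ and an integer $g\geq 2$ be given. For all large $u$
there are vertices and classes as above, and a graph $\Gamma$ on the
vertices, such that:
\begin{itemize}
\item[(a)] two different classes have at most one common vertex;
\item[(b)] every class is a clique of $\Gamma$, and every triangle of
$\Gamma$ lies in a class;
\item[(c)] $\Gamma$ is the union of $b$ complete bipartite graphs, with
$2b+1\leq\eps u$;
\item[(d)] for every $t$, if at least $\eps\tau u$ classes of each type
$\tau\geq t$ are selected, then more than $gS$ vertices of level $t$
belong to selected classes only.
\end{itemize}
\end{lem}
{\bf Proof.} Fix an integer $\Lambda$ with $\eps^T\Lambda\geq 8gT^2$.
Take $\Lambda u$ vertices of each level. Let every vertex of level $t$
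choose a uniformly random class of each type $\tau\geq t$, all choices
being independent. We claim that each of the following three events has
probability tending to one as $u\to\infty$.

The first event is that (d) holds with $4gS$ in place of $gS$. For a
fixed selection the number of vertices in question is binomial, with
mean at least $\eps^T\Lambda u\geq 8gS$. By Chernoff's bound it is at
most $4gS$ with probability at most $e^{-gS}$. There are at most $T2^S$
choices of $t$ and of the selection.

The second event is that every class has at most $\log u$ vertices. The
size of a class is binomial with mean $\Lambda$, so it is at least $x$
with probability at most $\Lambda^x/x!$. For $x=\lceil\log u\rceil$ this
is $o(1/u)$.

Call a pair of vertices bad if it lies in two classes, and call a triple
bad if its three pairs lie in three different classes. Different classes
with a common vertex have different types. So a given pair is bad with
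probability at most $T^2/u^2$, and a given triple with probability at
most $T^3/u^3$. The expected number of bad pairs and triples is
therefore bounded. The third event is that there are at most $u$ of
them.

Take an outcome in all three events and delete one vertex from each bad
pair and each bad triple. Then (a) and (d) hold. Join two vertices if
they lie in a common class. The resulting graph $G$ satisfies (b), has
at most $T\Lambda u$ vertices, and has degrees at most $T\log u$.
Lemma~\ref{lem:mask} with $r=\lceil\log^2u\rceil$ gives a graph $\Gamma$
that still satisfies (b) and has $b=o(u)$. \hfill$\square$

\medskip\noindent
Two consequences of (a) and (b) will be used. A vertex outside a class
is adjacent to at most one vertex of that class. A clique with at least
three vertices lies in a unique class.

\subsection{A rank estimate}

The columns of $W$ will turn out to be concentrated on classes, and we
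need to know that such columns are nearly independent. The next lemma
is a variant of the rank bounds for design matrices
in~\cite{bdwy,dsw}, and the idea of rescaling rows and columns is taken
from there. We need stability under a perturbation, with no upper bound
on the entries. For this reason the scaling factors are capped at one.
We write $\|\cdot\|$ for the Euclidean norm and the induced operator
norm.

\begin{lem}\label{lem:rank}
Let $A$ be a nonnegative matrix with $q$ columns, and let
$g\geq 16T/\eps^2$. Suppose that each row has at most $T$ nonzero
entries, that the supports of any two columns share at most one row,
and that each column has at least $g$ entries that are $\geq 1$. Then
${\rm rank}(A+E)\geq(1-\eps)q$ whenever $\|E\|\leq 1/2$.
\end{lem}
{\bf Proof.} Put $\eta=\eps/8$. By Brouwer's theorem, applied to the
unit cube, the equations
\[
\xi_i=\frac{1}{\max\{1,\ \eta^{-1}\sum_lA(il)^2\zeta_l\}},\qquad
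\zeta_l=\frac{1}{\max\{1,\ \sum_i\xi_iA(il)^2\}}
\]
have a solution, necessarily with all $\xi_i,\zeta_l\in(0,1]$. Let
$\tilde A(il)=\sqrt{\xi_i\zeta_l}\,A(il)$, and define $\tilde E$ in the
same way. Then $\|\tilde E\|\leq 1/2$, and $\tilde A+\tilde E$ has the
same rank as $A+E$.

The rows of $\tilde A$ have squared norm at most $\eta$, with equality
if $\xi_i<1$. The columns have squared norm at most $1$. So at most
$q/\eta$ rows have $\xi_i<1$. If $A(il)\geq 1$ for some $i$ with
$\xi_i=1$, then column $l$ of $\tilde A$ has norm one. A column of
smaller norm thus has $g$ nonzero entries in rows with $\xi_i<1$, and
there are at most $Tq/(\eta g)\leq\eps q/2$ such columns. Discard them.

The Gram matrix of the remaining columns is $I+O$, where $O$ has zero
diagonal. Since two supports share at most one row,
\[
\sum_{l\neq l'}O(ll')^2\leq\sum_i\Big(\sum_l\tilde A(il)^2\Big)^2
\leq\eta q.
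\]
Hence at most $4\eta q=\eps q/2$ eigenvalues of $I+O$ are below $1/2$.
It follows that $\|\tilde Av\|\geq\|v\|/\sqrt2$ on a subspace of
dimension at least $(1-\eps)q$. On that subspace $\tilde A+\tilde E$ is
injective. \hfill$\square$

\subsection{The matrix and its factorizations}\label{sub:matrix}

{\bf Proof of proposition~\ref{prop:sim}.} Apply
lemma~\ref{lem:design} with $g=\lceil16T/\eps^2\rceil$, and let $n$ be
the number of vertices. Write $\one_K$ for the indicator vector of a
set $K$ of vertices, and $\one$ for the vector of ones. If
$U_a,U_a'$ are the two sides of the $a$-th bipartite graph in (c), let
\[
B=\sum_{a=1}^b\big(\one_{U_a}\one_{U_a'}^\top+
\one_{U_a'}\one_{U_a}^\top\big).
\]
Then $B(ij)\geq 1$ if $i$ and $j$ are adjacent in $\Gamma$. All other
entries of $B$, including the diagonal ones, vanish. For
$\theta\in(0,1)$ define the positive $n\times n$ matrix
\begin{equation}\label{eq:V}
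V(ij)=\theta^{t(j)}\big(\delta_{ij}+\theta^{-T}B(ij)\big)+\theta^{T+1},
\end{equation}
and put $k_t=tu+2b+1\leq(1+\eps)tu$. With $\kappa=(1+n\sqrt C)^2$ and
$\gamma=2S\kappa\theta$, we take $\theta$ so small that
\begin{equation}\label{eq:small}
n\sqrt{C\theta}\leq 1/4,\qquad \gamma\sqrt{nS}\leq 1/2.
\end{equation}

\medskip\noindent
{\em Step 1: the optimal errors.} We show that
\begin{equation}\label{eq:opt}
d_{k_t}(V)\leq n^2\theta^{t+1}.
\end{equation}
Let the columns of $W$ be $\one$, the $\one_{U_a}$ and $\one_{U_a'}$,
and the indicators of the $tu$ classes of type $t$. If $t(j)\leq t$, let
$z_j$ be the indicator of the class of type $t$ that contains $j$.
Otherwise let $z_j=\one$. There is a nonnegative $H$ with
\[
(WH)(ij)=\theta^{t(j)}\big(z_j(i)+\theta^{-T}B(ij)\big)+\theta^{T+1}.
\]
Every entry of $WH-V$ in column $j$ is $0$ or $\theta^{t(j)}$. If
$t(j)>t$, the last inequality in~(\ref{eq:elem}) bounds its contribution
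to the divergence by $\theta^{t+1}$. If $t(j)\leq t$, a nonzero
difference occurs only where $B(ij)\geq 1$, and by~(\ref{eq:elem}) it
contributes at most $\theta^{t(j)+T}\leq\theta^{t+1}$. This
proves~(\ref{eq:opt}).

\medskip\noindent
{\em Step 2: the structure of a good factorization.} Let now $Q=WH$ be
any nonnegative factorization of inner size at most $S$ with
$D(V||Q)\leq Cd_{k_t}(V)$. By~(\ref{eq:elem}) and~(\ref{eq:opt}),
\[
\Big|\sqrt{Q(ij)/\theta^t}-\sqrt{V(ij)/\theta^t}\Big|\leq n\sqrt{C\theta}.
\]
Let $j$ have level $t$. Then $Q(jj)\geq\theta^t/2$, and
$Q(ij)\leq\kappa\theta^{t+1}$ for every $i\neq j$ that is not adjacent
to $j$.

Say that the index $l$ {\em serves} a vertex $j$ of level $t$ if
$W(jl)H(lj)\geq\theta^t/(2S)$. Every vertex of level $t$ is served by
some index. If $l$ serves $j$, then $W(il)H(lj)\leq Q(ij)$ gives
\begin{equation}\label{eq:leak}
W(il)\leq\gamma\,W(jl)\qquad\mbox{for all $i\neq j$ not adjacent to $j$.}
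\end{equation}
Since $\gamma<1$, the vertices served by one index form a clique.

Call $l$ {\em heavy} if it serves more than $g$ vertices. These then lie
in a unique class $K$, which we say is {\em occupied} by $l$. Divide
column $l$ of $W$ by the second smallest of its entries at the served
vertices, and call the result $w$. A vertex outside $K$ is adjacent to
at most one of the two served vertices with the smallest entries, so
(\ref{eq:leak}) applies to the other. Consequently
\begin{equation}\label{eq:w}
w(j)\geq 1\ \mbox{ for at least $g$ vertices } j\in K,\qquad
0\leq w(i)\leq\gamma\ \mbox{ for } i\notin K.
\end{equation}

A vertex of level $t$ all of whose classes are unoccupied is served by
an index that is not heavy. There are at most $gS$ such vertices. By
property (d), applied to the unoccupied classes, there is a type
$\tau\geq t$ of which more than $(1-\eps)\tau u$ classes are occupied.
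We say that the factorization {\em acquires} the type $\tau$.

\medskip\noindent
{\em Step 3: nested families.} Take a weakly nested family and write
$s_t=s_C(k_t)$, so that $s_1\leq\dots\leq s_T$. If $s_t\leq S$, let
$\varphi(t)\geq t$ be a type acquired by $(W_{s_t},H_{s_t})$ according
to step~2. Otherwise let $\varphi(t)=T$. Put $x_0=0$ and
$x_i=\varphi(x_{i-1}+1)$, and stop when $T$ is reached. By monotonicity
it is enough to prove~(\ref{eq:sim}) for $t=x_{i-1}+1$.

If $s_t>S$, then (\ref{eq:sim}) holds because
$x_1+\dots+x_i\leq T^2$. Suppose that $s_t\leq S$. The distinct types
$x_1,\dots,x_i$ are then acquired by members of the family of inner
size at most $s_t$. For each of these types, take from the member that
acquires it one vector $w$ as in~(\ref{eq:w}) for every occupied class
of that type. We obtain $q$ vectors, belonging to different classes,
where
\[
(1-\eps)\,u\,(x_1+\dots+x_i)\leq q\leq S.
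\]
By weak nesting all of them lie in the column space of $W_{s_t}$. Write
the matrix formed by these vectors as $A+E$, where $A$ retains the
entries of each vector on its own class. A vertex lies in at most $T$
classes, so by (a) and~(\ref{eq:w}) the matrix $A$ satisfies the
hypotheses of lemma~\ref{lem:rank}. Moreover
$\|E\|\leq\gamma\sqrt{nS}\leq 1/2$. Therefore
$s_t\geq{\rm rank}(A+E)\geq(1-\eps)q$, which gives~(\ref{eq:sim}).
\hfill$\square$

\section{The lower bounds}\label{sec:lower}

The right hand side of~(\ref{eq:sim}) is, up to a constant factor, the
cost in the {\em online bidding} problem: one pays for the bids
$x_1,x_2,\dots$ until one of them reaches an unknown threshold $t$. The
optimal ratios $4$ and $e$ for that problem are known~\cite{ckny}. We
include proofs of the finite versions that we need.

\begin{lem}\label{lem:bid}
Let $0=x_0<x_1<\dots<x_m=T$ be integers and $\sigma_i=x_1+\dots+x_i$.

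\noindent (i) If $c<4$ and $\sigma_i\leq c(x_{i-1}+1)$ for
$i=1,\dots,m$, then $T$ is bounded by a number that depends only on
$c$.

\noindent (ii) It holds that
$\sum_{i=1}^m x_i/(x_{i-1}+1)\geq e\,(\log(T+1)-1)$.
\end{lem}
{\bf Proof.} (i) Choose $c_1\in(c,4)$ and an integer $i_0\geq 2$ such
that $c(x+1)\leq c_1x$ for $x\geq i_0$. Since $x_i\geq i$, we have
$\sigma_{i+1}\leq c_1(\sigma_i-\sigma_{i-1})$ for $i_0\leq i<m$. The
ratios $r_i=\sigma_i/\sigma_{i-1}>1$ then satisfy
\[
r_{i+1}\leq c_1(1-1/r_i)\leq\min\{4,\ c_1r_i/4\}.
\]
If $m>i_0$, this gives $1<r_m\leq4(c_1/4)^{m-i_0-1}$. So $m$ is bounded
in terms of $c$. Because $x_i\leq4(x_{i-1}+1)$, so is $T$.

(ii) Put $y_i=x_i+1$. From $z\geq e\log z$ we get
\[
\frac{x_i}{y_{i-1}}=\Big(1-\frac1{y_i}\Big)\frac{y_i}{y_{i-1}}
\geq e\int_{y_{i-1}}^{y_i}\Big(1-\frac1y\Big)\frac{dy}{y},
\]
and it remains to sum over $i$. \hfill$\square$
\medskip\\
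{\bf Proof of theorem~\ref{thm:four}(ii).} Choose $\eps$ such that
$c'=c(1+\eps)/(1-\eps)^2<4$. Take $T$ larger than the bound of
lemma~\ref{lem:bid}(i) for $c'$, and take $V$ from
proposition~\ref{prop:sim}. If a weakly nested family had
$s_C(k)\leq ck$ for all $k$, then (\ref{eq:sim}) with $t=x_{i-1}+1$
would give $\sigma_i\leq c'(x_{i-1}+1)$ for all $i$. This contradicts
the choice of $T$. \hfill$\square$
\medskip\\
{\bf Proof of theorem~\ref{thm:e}(ii).} Take $V$ from
proposition~\ref{prop:sim}. Let $\mu$ be the distribution on
$\{1,\dots,T\}$ with $\mu\{x,\dots,T\}=1/x$. Its mean is at most
$1+\log T$. For every weakly nested family, (\ref{eq:sim}) and
lemma~\ref{lem:bid}(ii) yield
\begin{align*}
\sum_t\mu(t)s_C(k_t)&\geq(1-\eps)^2u\sum_i\frac{x_i}{x_{i-1}+1}\\
&\geq(1-\eps)^2u\,e\,(\log(T+1)-1).
\end{align*}
If a random family has $\mathbb{E}\,s_C(k)\leq ck$ for all $k$, the
expectation of the left hand side is at most $c(1+\eps)u(1+\log T)$.
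For $c<e$ this is impossible when $\eps$ is small and $T$ is large.
\hfill$\square$

\begin{remark}
{\em In lemma~\ref{lem:design} the integer $u$ can be arbitrarily
large, and $k_t>u$. So the lower bounds are not an effect of small
inner sizes. They remain valid with $ck+k_0$ in place of $ck$, for any
fixed $k_0$.}
\end{remark}

\section{Nesting in the lifted problem}\label{sec:lift}

The lifted problem of~\cite{fs} involves two tensors. One has product
form and is built from the factors. The other has the data as its
marginal. So far we have nested the first, and we now nest the second.

\subsection{Setup}

A {\em splitting} of $V$ of size $s$ is a list of nonnegative matrices
$V_1,\dots,V_s$, its {\em slices}, with sum $V$. Zero slices are
allowed. Its {\em cost} is
\[
\sum_{l=1}^s d_1(V_l).
\]
This is the value of the second partial minimization problem
in~\cite{fs}. By proposition~3.2 of that paper, $d_k(V)$ is the least
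cost of a splitting of size $k$. A splitting has cost zero if and only
if all its slices have rank at most one.

A {\em hierarchy} is a sequence of splittings of sizes $s=1,2,\dots$,
each obtained from the next by adding two slices together. Given a
hierarchy, let $\hat s_C(k)$ be the least size at which its cost is at
most $Cd_k(V)$.

These notions have a probabilistic meaning. Normalize $V$ to be the law
of a pair $(Y_-,Y_+)$. A splitting is then a joint law of
$(Y_-,X,Y_+)$, where $X$ has $s$ states, and its cost is the conditional
mutual information $I(Y_-;Y_+|X)$. A hierarchy is a sequence of hidden
variables, each of which is a function of the next.

In a hierarchy a poor early decision cannot be given weight zero. The
next theorem shows that every nearly optimal coarse splitting can be
such a decision.

\begin{thm}\label{thm:hier}
Let integers $F,\rho\geq 1$ and a number $C\geq 1$ be given. There is a
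positive matrix $V$ with $d_{F+3}(V)=0$ such that every splitting of
size at most $F$ and cost at most $Cd_2(V)$ has a slice of rank greater
than $\rho$.
\end{thm}
The proof is in subsection~\ref{sub:hier}.

\begin{cor}\label{cor:hier}
For every function $f$ from the positive integers to themselves and
every $C\geq 1$, there is a positive matrix for which every hierarchy
has $\hat s_C(k)>f(k)$ for $k=2$ or for $k=f(2)+3$.
\end{cor}
{\bf Proof.} Apply the theorem with $F=f(2)$ and $\rho=f(F+3)$. Suppose
that $s=\hat s_C(2)\leq F$ and $s'=\hat s_C(F+3)\leq\rho$. The splitting
of size $s'$ has cost zero, so its slices have rank at most one. The
splitting of size $\min\{s,s'\}\leq F$ then has cost at most $Cd_2(V)$
and slices of rank at most $\rho$, a contradiction. \hfill$\square$

\subsection{An obstruction to refinement}\label{sub:hier}

The matrix will be a sum of two large terms of rank one, each dominant
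on one side of the diagonal, and of a bounded remainder of low rank. A
cheap splitting has to attach the remainder to whichever large term is
dominant. This cuts the remainder along the diagonal and makes its rank
large.
\medskip\\
{\bf Proof of theorem~\ref{thm:hier}.} Put $h=F+1$ and
$\nu=h^2(F\rho+1)+1$. By Ramsey's theorem we can fix $N$ such that every
coloring of the pairs in $\{1,\dots,N\}$ with $3^{2h^4}$ colors has a
monochromatic set of $2\nu$ elements. Index the rows by $(p,\alpha)$ and
the columns by $(q,\beta)$, where $1\leq p,q\leq N$ and
$1\leq\alpha,\beta\leq h$. For $L>1$ define $V$ by
\[
V\big((p,\alpha),(q,\beta)\big)=G_+(p,q)+G_-(p,q)+\delta_{\alpha\beta},
\qquad G_\pm(p,q)=L^{\pm(2p-2q+1)}.
\]
This is a sum of $h+2$ nonnegative terms of rank one, so
$d_{F+3}(V)=0$. Since $G_++G_-\geq L$, the bound~(\ref{eq:elem}) gives
$d_2(V)\leq N^2h/L$.

Suppose that the assertion fails for every $L$. As $L\to\infty$ we then
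have splittings $V_1,\dots,V_F$ with slices of rank at most $\rho$ and
with cost tending to zero. By~(\ref{eq:elem}) there are nonnegative
matrices $R_l$ of rank at most one such that, entrywise,
\begin{equation}\label{eq:hell}
\sqrt{V_l}-\sqrt{R_l}\to 0.
\end{equation}
After a sufficiently small perturbation of their factors we may assume
that the $R_l$ are positive. Let $R_0$ be the matrix of ones. Quotients
of matrices will be entrywise.

\medskip\noindent
{\em Step 1: passing to a homogeneous submatrix.} Along a sequence
$L\to\infty$, every entry of every quotient $R_l/R_{l'}$, with
$0\leq l,l'\leq F$, converges in $[0,\infty]$. The {\em order} of the
entry records whether the limit is zero, positive and finite, or
infinite. Color a pair $p<q$ by the orders of all these quotients at all
entries of the blocks $(p,q)$ and $(q,p)$. Take a monochromatic set
$p_1<\dots<p_{2\nu}$. Keep the row blocks $p_2,p_4,\dots$ and the column
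blocks $p_1,p_3,\dots$, and renumber both from $1$ to $\nu$.

Call a block position $(a,b)$ {\em lower} if $a\geq b$ and {\em upper}
otherwise. Then $G_+\to0$ on the upper side and $G_-\to0$ on the lower
side. For fixed $(\alpha,\beta)$, each quotient restricts to a positive
$\nu\times\nu$ matrix $Z$ of rank one that has a single order on each
side. If $Z$ has infinite order on exactly one side, it tends to zero
on the other. This follows from the identities
\[
Z(1,3)Z(2,2)=Z(1,2)Z(2,3),\qquad Z(2,1)Z(1,2)=Z(1,1)Z(2,2).
\]

\medskip\noindent
{\em Step 2: separating the large terms.} Fix $(\alpha,\beta)$ and
restrict all matrices to the corresponding $\nu\times\nu$ submatrix. Say
that $l$ {\em dominates} $l'$ if $R_l/R_{l'}\to\infty$ on both sides.
This is a strict partial order on $\{0,\dots,F\}$. Choose a maximal
element $l_*$ that equals $0$ or dominates $0$, and write $R=R_{l_*}$.
Then $1/R$ is bounded, so by~(\ref{eq:hell}) the quotients $V_l/R$ and
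$R_l/R$ have the same limits.

By maximality and step~1, the indices $1,\dots,F$ fall into three sets.
For $l\in J_+$ the quotient $V_l/R$ tends to infinity on the lower side
and to zero on the upper side. For $l\in J_-$ the sides are exchanged.
For $l\in J_0$ it has finite limits everywhere. Define
\[
A_\pm=\Big(\sum_{l\in J_\pm}V_l-G_\pm\Big)\Big/R,\qquad
A_0=\Big(\sum_{l\in J_0}V_l-\delta_{\alpha\beta}R_0\Big)\Big/R.
\]
Then $A_++A_-+A_0=0$, and $A_0$ has a finite limit. On the upper side
$A_+\to0$. On the lower side $A_-\to0$, and hence $A_+\to-\lim A_0$
there. So $A_+$ converges to a finite lower triangular matrix.

Division by $R$ only rescales rows and columns. Therefore $A_+$, and
with it its limit, has rank at most $F\rho+1$. A triangular matrix of
such rank has at most $F\rho+1$ nonzero diagonal entries. We conclude
that
\begin{equation}\label{eq:diag}
A_0(a,a)\to0\qquad\mbox{for all but at most $F\rho+1$ values of $a$.}
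\end{equation}
If $l_*\neq0$, then $l_*\in J_0$, $V_{l_*}/R\to1$ and $R_0/R\to0$. All
entries of $\lim A_0$ would then be at least one, contrary
to~(\ref{eq:diag}). Hence $l_*=0$. Thus no $R_l$ tends to infinity on
both sides, the set $J_0=J_0(\alpha,\beta)$ consists of those $l\geq1$
for which $R_l$ is bounded, and (\ref{eq:diag}) reads
\begin{equation}\label{eq:id}
\sum_{l\in J_0(\alpha,\beta)}\lim R_l\big((a,\alpha),(a,\beta)\big)
=\delta_{\alpha\beta}.
\end{equation}

\medskip\noindent
{\em Step 3: counting.} Since $\nu>h^2(F\rho+1)$, there is an $a$ for
which (\ref{eq:id}) holds for all $(\alpha,\beta)$. For each $\alpha$
some $l$ contributes a positive amount to~(\ref{eq:id}) at
$(\alpha,\alpha)$. As $h>F$, the same $l$ does so for two indices
$\alpha\neq\beta$. By homogeneity, $R_l$ has positive finite limits at
all lower positions, both for $(\alpha,\alpha)$ and for $(\beta,\beta)$.

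Write $R_l=xy^\top$. The first column block and the last row block
consist of lower positions. So the ratios between
$x(1,\alpha),\dots,x(\nu,\alpha)$ stay bounded, and so do those between
$y(1,\beta),\dots,y(\nu,\beta)$. All entries of $R_l$ for the pair
$(\alpha,\beta)$ therefore have the same order, which by step~2 is not
infinite. Hence $l\in J_0(\alpha,\beta)$, and likewise
$l\in J_0(\beta,\alpha)$.

By~(\ref{eq:id}), the entries $(\alpha,\beta)$ and $(\beta,\alpha)$ in
the block $(a,a)$ of $R_l$ now tend to zero. But their product equals
the product of the entries $(\alpha,\alpha)$ and $(\beta,\beta)$, which
has a positive limit. This contradiction proves the theorem.
\hfill$\square$

\subsection{Additive errors}

Corollary~\ref{cor:hier} concerns errors measured relative to the
optimum. If a fixed fraction of the total mass may be added to the
error, a bound that depends only on $k$ and on that fraction does
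exist. It follows by rounding.

\begin{prop}
Let $P$ be a nonnegative matrix with entries summing to one, and let
$\eps>0$. There is a hierarchy that, for every $k$, reaches a cost of at
most $d_k(P)+\eps$ at some size $s\leq(e(2+1/\eps))^{4k}$.
\end{prop}
{\bf Proof.} We may assume that all row sums $p(i)$ of $P$ are positive.
Take an optimal factorization $Q=WH$ of inner size $r$, with $H$ row
stochastic. By optimality the entries of $Q$ sum to one. For each row
$i$, round the weights $W(il)/\sum_{l'}W(il')$ up to multiples of
$\eps/r$. The rounded vector $v$ has sum at most $1+\eps$, so it takes
at most
\[
\binom{\lfloor r(1+1/\eps)\rfloor+r}{r}\leq(e(2+1/\eps))^r
\]
values. Partition the rows according to $v$. The distribution
$\pi_v(j)=\sum_lv_lH(lj)/\sum_lv_l$ satisfies
$Q(j|i)\leq(1+\eps)\pi_v(j)$ for all rows $i$ with rounded vector $v$.
Here $Q(\cdot|i)$ denotes row $i$ of $Q$, normalized to have sum one.

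Split $P$ into groups of rows according to any refinement of this
partition, and compare each slice with the matrix $p(i)\pi_v(j)$ on its
rows. The cost is at most
\[
\sum_{ij}P(ij)\log\frac{P(j|i)}{Q(j|i)}+\log(1+\eps)\leq D(P||Q)+\eps.
\]
Now take the successive common refinements of the partitions for
$r=1,2,4,\dots$, and pass from each to the next by dividing one group at
a time. The values of $r$ up to the first one that is at least $k$ have
sum less than $4k$. \hfill$\square$

\section{Relation with other problems}

The covering problem of section~\ref{sec:cover} is a sparse random
version of the $k$-median instance of~\cite{ckny}, which has a customer
for every tuple of facilities. There the facilities are prescribed and
each customer uses one of them. In NMF nothing is prescribed, and the
classes have to be forced on the factors by the data. Matrices with
nonzero diagonal, zeros at the nonedges of a graph and free entries at
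its edges go back to Haemers~\cite{h}. The use of zero entries to
confine a nonnegative term, as in~(\ref{eq:leak}), is standard in lower
bounds for the nonnegative rank~\cite{y}. What permits sharp constants
here is that the free entries can be simulated with a negligible number
of terms (lemma~\ref{lem:mask}) and that old columns remain nearly
independent of new ones (lemma~\ref{lem:rank}).

Both of our constructions rely on the fact that the I-divergence
forgives bounded errors in large entries, and the entries of our
matrices range over many orders of magnitude. The theorems are
therefore statements about the worst case. They do not describe typical
data. For the Frobenius norm the doubling argument still gives the
upper bounds $4$ and $e$, but our lower bounds do not apply, and we do
not know the sharp constants.

\end{document}
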